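# Normalization with Markov: LayerNorm Removes the Unigram Trap of Weight Tying, RMSNorm Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weight-tied transformer trained on a frequently switching Markov chain has a bad local minimum at which it predicts the unigram (Makkuva et al., 2025). That theorem leaves out normalization, whose effect is regarded as minor. We put it back and find that the outcome depends on which normalization is used. With RMSNorm, the local minimum survives and captures gradient flow. With LayerNorm it disappears, for every depth and vocabulary, because mean subtraction and the final gain together undo the tying. The way out is very flat, and we determine how long it takes. From a Gaussian perturbation of size $\sigma\to0$, with all parameters trained, the loss stays at the unigram level for time $(1+o(1))\log(1/\sigma)/(\mu\sigma^2)$, where $\mu$ is an explicit random variable. For binary chains and small initial weights, $1/\mu$ follows a Lévy law, and the loss then falls arbitrarily close to the entropy rate. Weight decay restores the trap at a sharp threshold of order $\sigma^2/\log(1/\sigma)$.

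## 1 Introduction

Markov chains make it possible to trace a failure of training to a specific part of a transformer. Makkuva et al. (2025) did this for weight tying. For a binary chain with switching probabilities $p+q>1$, they showed that a tied single-layer model has a local minimum at which it ignores its input. Untying the weights turns this point into a saddle. Makkuva et al. (2024) then proved, in a low-rank reduction, that gradient flow from small initial weights converges to such a minimum.

Both analyses drop the normalization layers, although the architecture listed in Table 1 of the first paper has them. In a separate literature, the mean subtraction that distinguishes LayerNorm from RMSNorm is viewed as redundant (Jiang et al., 2023; Gupta et al., 2024). One would therefore expect the trap to be present under either normalization. This leads to our question: *does the unigram trap survive normalization, and if not, how long does training stay in it?*

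Our contributions are:

- We show that the trap is a local minimum under RMSNorm (Thm. 1) and never under LayerNorm (Thm. 2).
- We find the limit law of the escape time under LayerNorm, for the full model at any depth (Thms. 3 and 4).
- We locate the weight decay at which escape stops (Thm. 5).

For $p+q>1$, small initial weights and no weight decay, the findings are:

| Normalization | Local minimum at the unigram? | Gradient flow |
|---|---|---|
| RMSNorm | yes | converges to the unigram |
| LayerNorm, final gain frozen | yes | converges to the unigram |
| LayerNorm | no | learns the bigram after time of order $\sigma^{-2}\log(1/\sigma)$ |

The results are theoretical and concern the population loss.

**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for Euclidean or Frobenius norms and inner products, $\odot$ for the entrywise product, and $\mathbf 1$ for the all-ones vector. The symbol $\bar{\mathbb E}$ denotes expectation over the data together with the average over positions $n\in[N]$. Entropy and mutual information are $H$ and $I$.

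## 2 Background

### 2.1 Transformers

Fix $d\ge2$ and a stabilizer $\varepsilon>0$. The normalization map on $\mathbb R^d$ is
$$\nu(z)=\frac{\Pi z}{\sqrt{\varepsilon+|\Pi z|^2/d}},$$
with $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^\top/d$ for LayerNorm (Ba et al., 2016) and $\Pi=\mathrm{Id}$ for RMSNorm (Zhang and Sennrich, 2019).

The $S$ tokens are coded by vectors $\phi(x)\in\mathbb R^k$, where $k=S-1$. For two tokens we take $\phi(x)=x\in\{0,1\}$, which gives the single embedding vector of Makkuva et al. (2025). App. A gives the code that corresponds to an ordinary $S\times d$ embedding table. The model is
$$
\begin{aligned}
\mathbf x_n&=E^\top\phi(x_n)+\mathbf p_n, &&\text{(Embedding)}\\
\mathbf y_n&=\mathbf x_n+W_O\textstyle\sum_{i\le n}\mathrm{att}_{n,i}\,W_V(\gamma_1\odot\nu(\mathbf x_i)), &&\text{(Attention)}\\
\mathbf z_n&=\mathbf y_n+W_2\,\mathrm{ReLU}\big(W_1(\gamma_2\odot\nu(\mathbf y_n))\big), &&\text{(FF)}\\
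\mathrm{logit}_n&=E(\gamma\odot h_n)+b,\qquad h_n=\nu(\mathbf z_n). &&\text{(Linear)}
\end{aligned}
$$
Token $j$ is predicted with probability proportional to $\exp\langle\phi(j),\mathrm{logit}_n\rangle$. The softmax weights $\mathrm{att}_{n,i}$ use queries and keys that are linear in $\gamma_1\odot\nu(\mathbf x_i)$. The matrix $E\in\mathbb R^{k\times d}$ appears twice, which is weight tying (Press and Wolf, 2017).

We allow any number of heads and any number of repetitions of the two middle lines. ReLU may be replaced by GELU. The attention and FF matrices are called *block matrices*. We write $\theta=(E,\gamma,b,w)$, where $w$ collects the positional encodings, the block matrices and the inner gains $\gamma_1,\gamma_2$.

### 2.2 Markov chains

The input is a stationary Markov chain with positive kernel $P$ and stationary law $\pi$. Put $c_n=\phi(x_n)-\mathbb E\phi(x_n)$ and
$$V=\mathbb E[c_nc_n^\top]\succ0,\qquad R=\mathbb E[c_nc_{n+1}^\top],\qquad K=-\tfrac12(R+R^\top).$$
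The chain is i.i.d. exactly when $R=0$. For a binary chain with $P_{01}=p$ and $P_{10}=q$,
$$V=\pi_0\pi_1,\qquad K=\pi_0\pi_1(p+q-1).$$

## 3 Framework: Normalized transformers on Markov chains

**Loss.** Let $L(\theta)$ be the next-token cross-entropy, averaged over $N$ positions. The unigram has loss $H(\pi)$, and the bigram has the optimal loss $H(x_{n+1}|x_n)$. Let $b_\pi$ be the logit that predicts $\pi$.

**Model.** The network reads its input through $\Delta=E\Pi$ and produces its output through $A=E\,\mathrm{diag}(\gamma)\Pi$. With $\beta=b-b_\pi$,
$$\mathrm{logit}_n=b_\pi+\beta+A\,h_n(\Delta,w).$$
Thus $L(\theta)=\mathcal L(y,w)$, where $y=(A,\Delta,\beta)$ and $\mathcal L$ is the loss of the untied model. The matrices $A$, $\Delta$ and, later, $U$ always have their rows in the range of $\Pi$.

**Traps.** Consider $\theta_\pi=(0,\mathbf 1,b_\pi,w_0)$, which predicts the unigram. We allow two kinds of $w_0$:

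- (a) No ReLU has input exactly zero at $\theta_\pi$. For GELU there is no restriction.
- (b) All positional encodings and block matrices are zero, and the inner gains are $\mathbf 1$. We call this point the *origin*.

In both cases the second-order Taylor term of $\mathcal L(\cdot,w_0)$ at $y=0$ is $Q=Q_0+\Lambda$, where
$$Q_0(A,\beta)=\tfrac12\bar{\mathbb E}\,\big|V^{1/2}(\beta+Ah_n)\big|^2,\qquad \Lambda(A,\Delta)=-\bar{\mathbb E}\,\big\langle c_{n+1},A\,\partial_\Delta h_n[\Delta]\big\rangle .$$
Here $h_n$ and its derivative are evaluated at $(0,w_0)$. We call $\theta_\pi$ a **trap** if $\Lambda(\Delta,\Delta)>0$ for every $\Delta\ne0$.

If all $W_O$ and $W_2$ vanish, this condition is $K\succ0$ (App. A). For two tokens it reads $p+q>1$. These are the points and the regime of Theorem 2 in Makkuva et al. (2025).

**Training.** We start at $\theta(0)=\theta_\pi+\sigma\hat\theta$. The entries of $\hat\theta$ are independent standard Gaussians, except that those of the gains and of $b$ are zero. At the origin, this is the usual small Gaussian initialization with the bias set to $b_\pi$.

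All parameters follow the gradient flow $\dot\theta\in-\partial L(\theta)$, where $\partial$ is the Clarke subdifferential. The results hold for every solution.

**Objective.** We study the escape time
$$T_\eta=\inf\{t:\ L(\theta(t))\le H(\pi)-\eta\}$$
as $\sigma\to0$, with the chain and the architecture, including $\varepsilon$, held fixed.

## 4 Normalized transformers: Local optima and plateaus

### 4.1 RMSNorm: bad local minima

Neither a trainable gain nor mean subtraction removes the trap on its own.

**Theorem 1 (The trap survives).** *Use RMSNorm, or use LayerNorm with $\gamma$ frozen at $\mathbf 1$. If $\theta_\pi$ is a trap, then:*

*(i) $\theta_\pi$ is a local minimum of $L$;*

*(ii) gradient flow from any sufficiently close point converges exponentially fast to a point that predicts the unigram.*

*Proof sketch.* In both cases $A$ equals $\Delta$ up to a small relative error, and $Q(\Delta,\Delta,\beta)$ is positive definite. See App. B.1.

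**Remark 1.** The RMSNorm model can represent the binary bigram. With $w$ as at the origin and $E\neq0$, a suitable multiple $\gamma$ of $\mathbf 1$ and a suitable $b$ produce any pair of logits. Its failure is one of optimization.

### 4.2 LayerNorm: saddle points and long plateaus

The next result needs no assumption on the other weights or on the switching factor.

**Theorem 2 (No local minimum).** *Use LayerNorm, and suppose the chain is not i.i.d. Then no point with $E=0$ is a local minimum of $L$.*

*Proof sketch.* If every row of $E$ is a multiple of the entrywise inverse of $\gamma$, then $A=0$ while $\Delta$ need not vanish. We can therefore switch on the input without changing the loss. The state $h_n$ then becomes correlated with the next token, so the gradient is nonzero. See App. B.2.

This exit is invisible to the Hessian at a trap, which is still positive semidefinite. To quantify it, let $U=A-\Delta$ measure the departure from tying, and define a symmetric operator $M$ by
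$$-\tfrac12\langle U,MU\rangle=\min_{\Delta,\beta}\,Q(\Delta+U,\Delta,\beta).\tag{1}$$
Lemma 3 shows that $M\succ0$. For $m\in\mathbb R^k$, put
$$\mu(m)=\frac1d\,\max_{u\perp\mathbf 1,\ |u|=1}\big\langle mu^\top,M(mu^\top)\big\rangle .$$
Finally, let $\hat E$ be the $E$-component of $\hat\theta$, and let $\hat m=\hat E\mathbf 1/\sqrt d$. This is a standard Gaussian vector. It is the part of the initial embedding that LayerNorm discards from the input.

**Theorem 3 (Length of the plateau).** *Use LayerNorm and let $\theta_\pi$ be a trap. There is $\eta_0>0$ such that, for almost every $\hat\theta$ and every $\eta\in(0,\eta_0]$, as $\sigma\to0$:*

*(i)* $\displaystyle \frac{\sigma^2\,T_\eta}{\log(1/\sigma)}\to\frac1{\mu(\hat m)}$;

*(ii) for each fixed $a<1$, we have $L(\theta(t))=H(\pi)+O(\sigma^2)$ uniformly on $[0,aT_\eta]$.*

For binary chains we can follow the flow all the way down.

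**Theorem 4 (Learning the bigram).** *Use LayerNorm, let the chain be binary with $p+q>1$, and start near the origin. Almost surely, for every $0<\eta<I(x_n;x_{n+1})$,*
$$\frac{\sigma^2\,T_\eta}{\log(1/\sigma)}\ \longrightarrow\ \frac{2d\sqrt\varepsilon}{\pi_0\pi_1(p+q-1)}\cdot\frac1{Z^2},\qquad Z=\hat m\sim\mathcal N(0,1).$$

Since $H(\pi)-I(x_n;x_{n+1})$ is the entropy rate, the rescaled loss curve converges to a single step from the unigram loss to the optimal loss.

*Proof sketch.* Take the binary case at the origin, and let $m=E\mathbf 1/\sqrt d$ and $u=\Pi\gamma$. Then $U\approx mu^\top/\sqrt d$, so the weights untie through the product of two variables. The embedding $\Delta$ quickly relaxes to about $-U/2$, which leaves the quartic loss
$$H(\pi)-\frac{K}{4d\sqrt\varepsilon}\,m^2|u|^2 .$$
The initial relaxation moves $u$ from zero to size $\sigma^2$. It then grows at rate $\mu(\hat m)\sigma^2$ until it is comparable to $m$, which has size $\sigma$. The rest of the descent takes time of smaller order. See Apps. B.3 and B.4.

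**Remark 2.** The variable $1/Z^2$ has the Lévy distribution. Its tail is $\mathbb P(1/Z^2>x)\sim\sqrt{2/(\pi x)}$ and its mean is infinite. Runs that differ only in their seed can thus have very different plateau lengths.

### 4.3 Weight decay: the trap returns

Add to $L$ the penalty $\lambda/2$ times the squared norm of the embeddings, positional encodings and block matrices. The gains and the bias are not penalized, and $T_\eta$ still refers to $L$.

**Theorem 5 (Threshold).** *Use LayerNorm, assume $K\succ0$, and start near the origin. Let $\lambda=\kappa\sigma^2/\log(1/\sigma)$ with $\kappa>0$ fixed, and write $\mu=\mu(\hat m)$. Almost surely, for every $\eta\in(0,\eta_0]$:*

*(i) if $\mu>2\kappa$, then* $\displaystyle\frac{\sigma^2T_\eta}{\log(1/\sigma)}\to\frac1{2\kappa}\log\frac{\mu}{\mu-2\kappa}$;

*(ii) if $\mu<2\kappa$, then for all small $\sigma$ we have $T_\eta=\infty$, and the predictions converge to the unigram.*

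*For binary chains this holds for every $0<\eta<I(x_n;x_{n+1})$.*

*Proof sketch.* The growth rate of $u$ is proportional to $|m|^2$, which now decays. Escape requires a total growth factor of about $1/\sigma$. See App. B.3.

In the binary case the probability of escape tends to $\mathbb P(Z^2>4\kappa d\sqrt\varepsilon/K)$, which lies strictly between zero and one.

**Key insights.** Under LayerNorm, a loss curve that stays flat at $H(\pi)$ does not certify a local minimum of $L$. It can come from a long plateau or from a very small weight decay. This is compatible with Theorem 2 of Makkuva et al. (2025), which concerns the model without normalization.

### 4.4 Multi-state Markov chains

At the origin, any chain with $K\succ0$, reversible or not, has
$$\mu(\hat m)=\frac{\hat m^\top R^\top K^{-1}R\,\hat m}{2d\sqrt\varepsilon}.\tag{2}$$
Consider the symmetric chain of Makkuva et al. (2025), which leaves its current state with probability $p$. Here $K=\big(\frac p{S-1}-\frac1S\big)\mathrm{Id}$, so the results apply when $p>1-1/S$. The rescaled plateau length is then a multiple of $1/\chi^2_{S-1}$. This limit has finite mean exactly when $S\ge4$.

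### 4.5 Does depth shorten the plateau?

It does not in this limit. Formula (2) involves neither the depth, the number of heads, the FF width nor $N$. The advantage of deeper models observed by Makkuva et al. (2025) must therefore come from outside this limit, for instance from the size of the initial weights or from the optimizer.

## 5 Related work

Markov inputs have been used to study induction heads and in-context learning (Edelman et al., 2024; Rajaraman et al., 2024) and the stages of attention learning (Chen et al., 2026). Our closest predecessors are Makkuva et al. (2025), who found the trap and the role of tying, and Makkuva et al. (2024), who computed its basin in models with two or three scalar parameters. We treat the normalized model with all its parameters, and obtain escape times as well as limits.

Jiang et al. (2023) convert pre-LayerNorm models into equivalent RMSNorm models by centering the input embeddings and the branch outputs. They keep training in the original parameters, so their equivalence does not conflict with our separation. Chun (2026) distinguishes the two normalizations by their learning coefficients. Shirodkar and Narayanan (2026) identify the inverse gain as a null direction of LayerNorm outputs, and note that RMSNorm has no analogue. We use that direction in Theorem 2. Folding a gain into an adjacent matrix is standard (Elhage et al., 2021). To our knowledge, the consequences for the tied landscape and its dynamics are new.

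Moving along a set of constant loss to find descent is an idea found in Fukumizu and Amari (2000). Eliminating fast variables is the usual center-manifold strategy (Carr, 1981), which we carry out by direct estimates. Long plateaus at small initialization are familiar from deep linear networks (Saxe et al., 2014).

## 6 Conclusion and open questions

Whether weight tying creates a unigram local minimum depends on mean subtraction. LayerNorm replaces the minimum by a plateau whose length is set by the mean of the initial embedding.

Three questions remain open.

- Our time law keeps $\varepsilon$ fixed. Near the origin, the normalization is therefore nearly linear during the plateau, although Theorem 3 also covers traps where it is not. Common settings have $\varepsilon\ll\sigma^2$ and positional encodings of size $\sigma$. Theorem 2 applies there, but we have not determined the escape time.
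- We do not analyze minibatch noise or AdamW, both used in the experiments of Makkuva et al. (2025).
- For $S>2$ we prove escape, but not that the whole kernel is learned.

---

**Organization.** App. A fixes conventions and computes the explicit rates. App. B contains the proofs.

## A Conventions and explicit rates

**Token codes.** Let the columns of $O\in\mathbb R^{S\times k}$ be an orthonormal basis of $\mathbf 1_S^\perp$, and let $\phi(j)$ be row $j$ of $O$. Write an $S\times d$ embedding table as $OE+\mathbf 1_S\bar e^\top/\sqrt S$, and split the bias in the same way. This change of variables is orthogonal, so it preserves the flow and the Gaussian initialization. The vector $\bar e$ cancels in the output softmax and shifts all inputs equally. We count it among the positional encodings.

**Nonsmoothness.** We use two standard facts from Clarke (1983). The Clarke subdifferential is the convex hull of limits of gradients, and any null set may be ignored in taking the limits. Also, $\partial(\mathcal L\circ\Phi)\subseteq D\Phi^\top\partial\mathcal L$ for smooth $\Phi$. Hence the continuous gradient bounds below, proved almost everywhere, hold for all Clarke gradients. We write these as $\nabla$.

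Our loss is nonnegative, locally Lipschitz and definable in the real exponential field. For such functions, solutions satisfy $\frac d{dt}L=-|\dot\theta|^2$ almost everywhere (Davis et al., 2020, Sec. 5), and so exist for all time. The same applies to the penalized loss.

**Rates.** Suppose all $W_O$ and $W_2$ vanish. Then $h_n=\nu(\Delta^\top\phi(x_n)+\mathbf p_n)$, so
$$\Lambda(A,\Delta)=-\operatorname{tr}(AJ\Delta^\top R),\qquad J=\frac1N\sum_n D\nu(\mathbf p_n).$$
We have $D\nu(z)=(\varepsilon+|\Pi z|^2/d)^{-1/2}(\Pi-\nu\nu^\top/d)$ and $|\nu|^2<d$. Thus $J$ is symmetric and positive definite on the range of $\Pi$. Since $\Lambda(\Delta,\Delta)=\operatorname{tr}(\Delta J\Delta^\top K)$, the trap condition is $K\succ0$.

At the origin, $h_n=0$ and $J=\Pi/\sqrt\varepsilon$. The minimum in (1) is attained at $\beta=0$ and $\Delta=K^{-1}RU/2$. This gives $MU=R^\top K^{-1}RU/(2\sqrt\varepsilon)$, which proves (2).

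For two tokens and general positional encodings, minimizing first in $\beta$ gives
$$M=K^2J(V\Sigma+2KJ)^{-1}J\quad\text{on }\mathbf 1^\perp,$$
where $\Sigma$ is the covariance of the vectors $\nu(\mathbf p_n)$ over positions.

## B Proofs of Section 4

We first state three lemmas, whose proofs are in App. B.5. Let $\mathcal L^0$ be the loss with the blocks deleted. Let $\omega$ be the norm of all block matrices, and put $\chi=|\Delta|+|(\mathbf p_n)_n|$ and $\alpha=|w-w_0|$.

**Lemma 1 (Small blocks).** *On any bounded set of parameters, the gradient of $\mathcal L-\mathcal L^0$ is $O(\omega^2|y|)$ in $y$. It is $O(\omega^2|A|)$ in the positional encodings and inner gains, and $O(\omega\chi|A|)$ in the block matrices.*

**Lemma 2 (Local expansion).** *In cases (a) and (b), near $(0,w_0)$,*
$$\mathcal L=H(\pi)+Q(y)+O\big((|y|+\alpha)|y|^2\big),$$
$$\nabla_y\mathcal L=\nabla Q(y)+O\big((|y|+\alpha)|y|\big),\qquad \nabla_w\mathcal L=O\big(|y|^2+\alpha^2|y|\big).$$

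For $\xi=(\Delta,\beta)$, define a symmetric operator $\mathsf H$ and a linear map $B$ by
$$Q(\Delta+U,\Delta,\beta)=\tfrac12\langle\xi,\mathsf H\xi\rangle+\langle\xi,BU\rangle+Q(U,0,0).$$

**Lemma 3 (Untying lowers the loss).** *At a trap, $\mathsf H\succ0$ and $M\succ0$. With $\zeta=\xi+\mathsf H^{-1}BU$,*
$$Q(\Delta+U,\Delta,\beta)=\tfrac12\langle\zeta,\mathsf H\zeta\rangle-\tfrac12\langle U,MU\rangle.$$
*If $U\neq0$, the $\Delta$-component of $\mathsf H^{-1}BU$ is nonzero.*

### B.1 Proof of Theorem 1

Let $\rho=|\theta-\theta_\pi|$. In both settings $A=\Delta+O(\rho|\Delta|)$, and $L$ depends on $E$ only through $\Delta$. Lemma 2 gives
$$L-H(\pi)=\tfrac12\langle\xi,\mathsf H\xi\rangle+O(\rho|\xi|^2).$$
By Lemma 3 this is nonnegative for small $\rho$, which proves (i).

Lemma 2 also gives $\dot\xi=-\mathsf H\xi+O(\rho|\xi|)$, and every other coordinate has speed $O(\rho|\xi|)$. While $\rho$ is small, $|\xi(t)|\le|\xi(0)|e^{-ct}$ for some $c>0$, so the path has length $O(|\xi(0)|)$. A flow that starts close enough therefore stays in this region and converges exponentially to a point with $\xi=0$. This proves (ii). ∎

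### B.2 Proof of Theorem 2

Suppose $\theta$ has $E=0$ and minimizes $L$ on an open neighborhood $\mathcal U$. Its logits equal $b$, so $b=b_\pi$ and $L(\theta)=H(\pi)$.

For $a\in\mathbb R^k$ and $v\in\mathbb R^d$ with nonzero entries, consider
$$\theta'=(E=av^\top,\ \gamma=1/v,\ b_\pi,\ w).$$
The set $\mathcal O$ of triples $(a,v,w)$ with $\theta'\in\mathcal U$ is open. It is nonempty, since we can take $a=0$ and perturb the original gain to have nonzero entries.

At $\theta'$ we have $E(\gamma\odot h)=a\mathbf 1^\top h=0$ for every $h\perp\mathbf 1$. Hence $L(\theta')=H(\pi)$, and $\theta'$ also minimizes $L$ on $\mathcal U$. Changing $E$ by $F$ changes the logits by $F(\gamma\odot h_n)+o(|F|)$. It therefore changes the loss by $\langle G\,\mathrm{diag}(\gamma),F\rangle+o(|F|)$, where
$$G(a,v,w)=-\bar{\mathbb E}[c_{n+1}h_n^\top].$$
It follows that $G=0$ on $\mathcal O$.

Now prescribe, for each input sequence, position, layer and neuron, whether the ReLU acts as the identity or as zero. Each of these finitely many patterns $\mathfrak s$ defines a function $G_{\mathfrak s}(a,v,w)$. It is real analytic on the whole Euclidean space, because $\varepsilon>0$. At every point, $G$ agrees with some $G_{\mathfrak s}$. For GELU, $G$ itself is analytic.

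When the block matrices and positional encodings vanish, every pattern gives
$$G_{\mathfrak s}=-\varepsilon^{-1/2}R^\top a\,(\Pi v)^\top+O(|a|^3)\qquad(a\to0).$$
Since $R\ne0$ and $d\ge2$, no $G_{\mathfrak s}$ vanishes identically. Their zero sets have measure zero and cannot cover $\mathcal O$. This is a contradiction. ∎

### B.3 Proof of Theorems 3 and 5

We treat both together, with $\kappa=0$ for Theorem 3. Put $\ell=\log(1/\sigma)$ and $\rho=\sigma+|\theta-\theta_\pi|$. For small $\sigma$ we have $\lambda\le\sigma^2\le\rho^2$.

Positive constants $c,C$ depend only on the model, the chain and the trap. So do the implied constants in Steps 0 and 2. Elsewhere, implied constants may also depend on $\hat\theta$ and $\kappa$.

**Step 0: coordinates.** Write
$$E=\Delta+m\mathbf 1^\top/\sqrt d,\qquad \gamma=\bar\gamma\mathbf 1+u\ \ (u\perp\mathbf 1),\qquad U=mu^\top/\sqrt d.$$
Then $A=\Delta\,\mathrm{diag}(\gamma)\Pi+U=\Delta+U+O(\rho|\Delta|)$. Define $\zeta$ from this $U$ as in Lemma 3, so that $|y|\le C(|\zeta|+|U|)$.

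Let $G=\nabla_A\mathcal L$, which satisfies $G\mathbf 1=0$. The flow is
$$
\begin{aligned}
\dot m&=-Gu/\sqrt d-\lambda m, & \dot u&=-G^\top m/\sqrt d-\Pi\,\mathrm{diag}(\Delta^\top G),\\
\dot\Delta&=-G\,\mathrm{diag}(\gamma)\Pi-\nabla_\Delta\mathcal L-\lambda\Delta, & \dot{\bar\gamma}&=-\operatorname{tr}(\Delta^\top G)/d,\qquad \dot\beta=-\nabla_\beta\mathcal L,
\end{aligned}\tag{3}
$$
where $\mathrm{diag}$ of a matrix is the vector of its diagonal entries. Lemmas 2 and 3 give
$$
\begin{aligned}
G&=B^*\zeta-MU+O\big(\rho(|\zeta|+|U|)\big),\\
\dot U&=O\big(\rho^2(|\zeta|+|U|)\big),\\
\dot\zeta&=-\mathsf H\zeta+O\big(\rho(|\zeta|+|U|)\big).
\end{aligned}\tag{4}
$$

**Step 1: the initial transient.** Let $t_1=\ell^2$. Consider times $t\le t_1$ up to which $\rho\le(2+|\hat\theta|)\sigma$ and $|u|\le\sigma^{3/2}$. Then $|U|=O(\sigma^{5/2})$, and (4) yields
$$|\zeta(t)|\le|\xi(0)|e^{-ct}+O\big(\sigma\sup\nolimits_{[0,t]}|U|\big).\tag{5}$$
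By (3) and Lemma 2, the variables $m,u,\bar\gamma,w$ have speed $O(\sigma|y|+\sigma^3)$. Each therefore moves by $O(\sigma^2)$. Both assumed bounds thus remain strict, and they hold up to $t_1$. In particular $|U|=O(\sigma^3)$, and (5) gives $|\zeta(t_1)|=O(\sigma^4)$.

For fixed $t$, (4) shows that $\zeta(t)/\sigma$ and $\xi(t)/\sigma$ converge to
$$\hat\xi(t)=(\hat\Delta(t),\hat\beta(t))=e^{-\mathsf Ht}(\hat E\Pi,0).$$
Also $|\dot u|/\sigma^2=O(e^{-ct}+\sigma^2)$ on $[0,t_1]$. With $\hat G=B^*\hat\xi$, it follows that
$$\frac{u(t_1)}{\sigma^2}\ \longrightarrow\ \hat u=-\int_0^\infty\Big(\hat G^\top\hat m/\sqrt d+\Pi\,\mathrm{diag}(\hat\Delta^\top\hat G)\Big)dt .$$

The Gaussian matrix $\hat E\Pi$ is independent of $\hat m$. Condition on $\hat m\neq0$, and let $v$ attain the maximum that defines $\mu=\mu(\hat m)$. Then $\langle v,\hat u\rangle$ is a polynomial in $\hat E\Pi$ with linear part
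$$-\big\langle \mathsf H^{-1}B(\hat mv^\top),(\hat E\Pi,0)\big\rangle/\sqrt d.$$
This linear part is nonzero by Lemma 3. Hence $\langle v,\hat u\rangle\ne0$ almost surely. Fix such a $\hat\theta$. Then $|u(t_1)|\asymp\sigma^2$ and $|U(t_1)|\asymp\sigma^3$. For small $\sigma$ we obtain $|\zeta(t_1)|\le\sqrt\sigma\,|U(t_1)|$.

**Step 2: eliminating the fast variables.** Fix a small $r>0$, independent of $\hat\theta$, $\kappa$ and $\sigma$. Let $t_3\le\infty$ be the first time at which $\rho=r$. Put $\bar\rho(t)=\sqrt\sigma+\sup_{[0,t]}\rho$, which is at most $2r$ before $t_3$.

Let $X=|\zeta|/|U|$ for $t\geq t_1$. While $X\le1$, (4) gives $|\dot U|\le C\rho^2|U|$, so $U$ does not vanish. It also gives $\dot X\le-cX+C\rho$. Therefore $X\le C\bar\rho<1$ throughout $[t_1,t_3)$. Consequently
$$|y|\le C|U|,\qquad G=-MU+O(\bar\rho|U|).$$

Define a symmetric operator on $\mathbf 1^\perp$ by $M_mu=(M(mu^\top))^\top m/d$. It is quadratic in $m$, and its top eigenvalue is $\mu(m)$. Let $\Gamma=2\langle U,MU\rangle\asymp|m|^2|u|^2$. On $[t_1,t_3)$, equation (3) and Lemmas 2 and 3 give
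$$\dot u=M_mu+O(\bar\rho|m|^2|u|),\qquad \dot m=-\lambda m+O(|u|^2|m|),\tag{6}$$
$$\tfrac d{dt}|u|^2=(1+O(r))\Gamma,\qquad \tfrac d{dt}|m|^2+2\lambda|m|^2=(1+O(r))\Gamma,\tag{7}$$
$$|\dot{\bar\gamma}|\le C\Gamma,\qquad \dot\alpha\le C(\Gamma+\alpha^2|U|),\tag{8}$$
$$H(\pi)-L=(1+O(r))\,\Gamma/4.\tag{9}$$
In (8) we used that, at the origin, weight decay can only decrease $\alpha$.

**Step 3: the plateau.** Let $t_2\le\infty$ be the first time at which $|u|=\sigma/\ell$. We work on $[t_1,\min(t_2,t_3))$, using the rescaled time $\tau=\sigma^2t/\ell$. By (6),
$$dm/d\tau=-\kappa m+O(|m|/\ell).$$
Hence $m/\sigma=e^{-\kappa\tau}\hat m+o(1)$ on bounded $\tau$-intervals. If $\kappa>0$, then also $|m|=O(\sigma e^{-\kappa\tau/2})$ for all $\tau$.

On bounded $\tau$-intervals, and for all $\tau$ if $\kappa>0$, this gives $\int|U|\,dt=O(1)$. By (7), $\int\Gamma\,dt=O(\sigma^2)$. Then (8) gives $\rho=O(\sigma)$. In these ranges $t_3$ is therefore not reached before $t_2$, and Lemma 2 gives $L=H(\pi)+O(\sigma^2)$. The same estimate holds on $[0,t_1]$.

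On bounded $\tau$-intervals, (6) now reads
$$\dot u=\sigma^2e^{-2\kappa\tau}M_{\hat m}u+o(\sigma^2|u|).$$
Let $u_+$ be the projection of $u$ on the top eigenspace of $M_{\hat m}$, and let $Y=|u-u_+|/|u_+|$. By Step 1, $Y(t_1)$ is below some constant $Y_0$, and $|u_+(t_1)|\asymp\sigma^2$. If $M_{\hat m}$ has a single eigenvalue, then $Y=0$. Otherwise let $\delta>0$ be the gap below $\mu$. Then
$$\dot Y\le\sigma^2\big(-\delta e^{-2\kappa\tau}Y+o(1)(1+Y)^2\big),$$
which is negative at $Y=Y_0$. So $Y\le Y_0$, and $\frac d{dt}\log|u_+|=\sigma^2(\mu e^{-2\kappa\tau}+o(1))$. Integrating,
$$\frac{\log(|u|/\sigma^2)}{\ell}=\mu\int_0^\tau e^{-2\kappa s}\,ds+o(1).\tag{10}$$
The time $t_2$ is reached when the left side equals $1-(\log\ell)/\ell$.

Suppose $\mu<2\kappa$. The integral term in (10) is at most $\mu/(2\kappa)<1$. Since $\frac d{dt}\log|u|\le C|m|^2$, times $\tau\ge\tau_0$ add only $O(e^{-\kappa\tau_0})$ to the left side. Choosing $\tau_0$ large shows that $t_2=t_3=\infty$ for small $\sigma$. The loss then stays within $O(\sigma^2)$ of $H(\pi)$ forever, and $|y|\le C|m||u|\to0$. This proves Theorem 5(ii).

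From now on suppose $\mu>2\kappa$. By (10), $\sigma^2t_2/\ell\to\tau_*$, where $\mu\int_0^{\tau_*}e^{-2\kappa s}ds=1$. This is the limit stated in Theorems 3 and 5(i). Moreover $|m(t_2)|\asymp\sigma$ and $\alpha(t_2)=O(\sigma)$.

**Step 4: the exit.** Consider $t_2\le t\le\min(t_3,\,t_2+\sqrt\ell/\sigma^2)$. Here $\lambda(t-t_2)=o(1)$. By (7), the derivative of $e^{2\lambda(t-t_2)}|m|^2$ is at least half that of $|u|^2$. Since $|u(t_2)|=o(|m(t_2)|)$,
$$|m|^2\ge\tfrac13\big(|m(t_2)|^2+|u|^2\big),\qquad \tfrac d{dt}|u|\ge c|m|^2|u|.\tag{11}$$
Thus $|u|$ grows from $\sigma/\ell$ to $\sigma$ in time $O(\sigma^{-2}\log\ell)$. Because $\frac d{dt}|u|\ge c|u|^3/3$, it can remain below $r$ only for a further time $O(\sigma^{-2})$. Hence $t_3-t_2=O(\sigma^{-2}\log\ell)$.

It remains to show that the loss has dropped at $t_3$. Use $|u|$ as the clock. By (8) and (11),
$$\frac{d\alpha}{d|u|}\le C\Big(|u|+\frac{\alpha^2}{|m|}\Big).$$
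While $\alpha\le\alpha(t_2)+|u|$, (11) bounds the right side by $Cr+o(1)<1$. So this inequality persists up to $t_3$.

By (7) and (8), also $|m|+|\bar\gamma-1|\le C|u|+O(\sigma)$, and $|\xi|\le C|U|\le C|u|$. Therefore $r=\rho(t_3)\le C|u(t_3)|+o(1)$. Now (9) and (11) give $L(\theta(t_3))\le H(\pi)-\eta_0$, with $\eta_0=cr^4$.

For $\eta\le\eta_0$ and small $\sigma$, we conclude that $t_2\le T_\eta\le t_3$. This proves Theorem 3 and Theorem 5(i). ∎

### B.4 Proof of Theorem 4 and of the binary case of Theorem 5

We continue with the notation of B.3. By (2), $\mu=KZ^2/(2d\sqrt\varepsilon)$. It suffices to show that, for each $\eta<I(x_n;x_{n+1})$, every sequence $\sigma\to0$ has a subsequence along which $T_\eta\le t_3+O(1)$.

**The blocks stay small.** On $[t_2,t_3]$ we have $\chi=O(\sigma+|u|)=O(|m|)$ and $|A|\le C|m||u|$. By (11), $\int|m||A|\,dt=O(1)$. Lemma 1 gives $\dot\omega\le C\chi|A|\omega$. Hence $\omega=O(\sigma)$ up to $t_3$.

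**The positional encodings stay close to each other.** By stationarity, $\mathcal L^0=\frac1N\sum_nf(y,\mathbf p_n)$ for a single smooth function $f$. Since $f(0,\cdot)$ is constant and $\nabla_yf(0,\cdot)=0$, we have $\nabla^2_{\mathbf p}f=O(|y|^2)$. By Lemma 1,
$$\tfrac d{dt}|\mathbf p_n-\mathbf p_{n'}|\le C|y|^2|\mathbf p_n-\mathbf p_{n'}|+C\omega^2|A|.$$
On $[t_2,t_3]$, (7) gives $\int|y|^2dt=O(1)$. Also $\int\omega^2|A|\,dt=O(\sigma)$, because $\omega^2=O(\sigma|m|)$. So $|\mathbf p_n-\mathbf p_{n'}|=O(\sigma)$ at $t_3$.

**The limiting flow.** Pass to a subsequence along which $\theta(t_3)\to\theta^0$. This limit has zero block matrices, equal positional encodings, and loss at most $H(\pi)-\eta_0$. Let $\theta^0(t)$ be the gradient flow of the smooth block-free tied loss $L^0$, started there. By Lemma 1 and Grönwall's inequality, $\theta(t_3+t)\to\theta^0(t)$ uniformly on bounded time intervals.

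By symmetry, the positional encodings of $\theta^0(t)$ remain equal. Its logit therefore depends only on $x_n$. Calling the two values $l_0$ and $l_1$,
$$L^0=F(l_0,l_1)=\sum_{x\in\{0,1\}}\pi_x\big(\log(1+e^{l_x})-P_{x1}l_x\big).$$
The function $F$ is strictly convex and has compact sublevel sets. Its minimum is $H(x_{n+1}|x_n)$, and $F(l,l)\ge H(\pi)$ for all $l$. Along the flow, $(l_0,l_1)$ is therefore bounded and $|l_1-l_0|$ is bounded away from zero.

The quantities $l_x-b$ are linear in $\gamma$. Writing $F_0,F_1$ for the partial derivatives of $F$,
$$\partial_bL^0=F_0+F_1,\qquad \langle\gamma,\nabla_\gamma L^0\rangle=(l_0-b)(F_0+F_1)+(l_1-l_0)F_1.$$
Hence $|\nabla F|\le C(1+|\theta^0(t)|)\,|\nabla L^0|$. Since $\int_0^\infty|\nabla L^0|^2dt<\infty$, Cauchy–Schwarz gives $|\theta^0(t)|\le C\sqrt{1+t}$. Therefore
$$\int_0^\infty\frac{|\nabla F|^2}{1+t}\,dt<\infty .$$
So $\nabla F\to0$ along a sequence of times. By compactness and monotonicity, $F$ decreases to its minimum.

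At some finite time $t$ we thus have $L^0(\theta^0(t))<H(\pi)-\eta$. Then $T_\eta\le t_3+t$ for all small $\sigma$ in the subsequence. ∎

### B.5 Proofs of the lemmas

Let $g_n$ be the gradient of the cross-entropy at position $n$ with respect to $\mathrm{logit}_n$. It equals the predicted mean of $\phi$ minus $\phi(x_{n+1})$. It is bounded, Lipschitz in the logit, and equal to $-c_{n+1}+O(|y|)$.

**Proof of Lemma 1.** Mark block-free quantities with a superscript $0$, and let $D_n=h_n-h_n^0$. Each residual branch passes normalized vectors through two block matrices. Since $\nu$ and the activation are Lipschitz and vanish at zero, induction on the layers shows that these vectors have size $O(\chi)$.

The same induction shows that $D_n=O(\omega^2)$. It also shows that $D_n$ has Lipschitz constant $O(\omega^2)$ in $\Delta$, the positional encodings and the inner gains, and $O(\omega\chi)$ in the block matrices. In particular $g_n-g_n^0=O(\omega^2|A|)$, which is the required bound for $\beta$.

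For a coordinate of $\Delta$ or $w$, the derivative of $\mathcal L-\mathcal L^0$ is
$$\bar{\mathbb E}\big[\langle g_n,A\,\partial D_n\rangle+\langle g_n-g_n^0,A\,\partial h_n^0\rangle\big].$$
For block matrices $\partial h_n^0=0$. The stated bounds for these coordinates follow.

Finally,
$$\nabla_A(\mathcal L-\mathcal L^0)=-\bar{\mathbb E}[c_{n+1}D_n^\top]+O(\omega^2|y|).$$
At $\Delta=0$ the vector $D_n$ does not depend on the tokens, and $c_{n+1}$ has mean zero. So the first term is $O(\omega^2|\Delta|)$. ∎

**Proof of Lemma 2.** At $y=0$, for every $w$, the states $h_n$ do not depend on the tokens, $g_n=-c_{n+1}$ has mean zero, and $A=0$. Hence $\mathcal L(0,w)=H(\pi)$ and $\nabla_y\mathcal L(0,w)=0$.

In case (a), $\mathcal L$ is smooth near $(0,w_0)$. Taylor's theorem gives the claims, with $\nabla_w\mathcal L=O(|y|^2)$.

In case (b), the same argument applies to $\mathcal L^0$, which has the same quadratic term $Q$. The difference $\mathcal L-\mathcal L^0$ vanishes at $y=0$. Its gradient is controlled by Lemma 1, with $\omega\le\alpha$ and $\chi\le C(|y|+\alpha)$. Integrating the bound in $y$ gives $\mathcal L-\mathcal L^0=O(\alpha^2|y|^2)$. ∎

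**Proof of Lemma 3.** We have
$$\tfrac12\langle\xi,\mathsf H\xi\rangle=Q_0(\Delta,\beta)+\Lambda(\Delta,\Delta).$$
This is positive if $\Delta\ne0$, by the trap condition. It is positive if $\Delta=0$ and $\beta\ne0$, because $V\succ0$. So $\mathsf H\succ0$. Completing the square gives the stated identity, and the minimizer in (1) is $\xi=-\mathsf H^{-1}BU$.

For $U\ne0$, take $\Delta=(s-1)U$ and $\beta=0$. Then
$$Q(\Delta+U,\Delta,0)=s^2Q_0(U,0)-s(1-s)\Lambda(U,U),$$
which is negative for small $s>0$. Hence the minimum in (1) is negative, and $M\succ0$. A minimizer with $\Delta=0$ would have value $Q_0(U,\beta)\ge0$. So its $\Delta$-component is nonzero. ∎
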